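# Polynomial-Size Reductions of Approximate Linear Programs for Network Revenue Management under Sign-Balanced Markov Chain Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vossen and Zhang (2015) reduce the affine and separable piecewise linear approximate linear programs (ALPs) for network revenue management to smaller linear programs. Under customer choice, their programs still enumerate all $2^J$ offer sets of $J$ products. We remove this enumeration for Markov chain choice models that satisfy a sign-balance condition. For these models, both ALPs have exact reductions whose numbers of variables and constraints are linear in $J$. For a general choice model, the factor $2^J$ becomes $2^{|C|}$, where $C$ is any set of products whose offer decisions, once fixed, leave a sign-balanced chain. The reductions preserve the whole set of attainable expected sales. We also prove two converses. A pattern of itineraries and substitutions makes our polynomial-size programs exact for all data only if it is sign-balanced. On some unbalanced instances, every linear program that preserves the attainable sales needs $2^{\Omega(J/\log J)}$ inequalities.

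## 1. Introduction

In network revenue management (NRM), a seller repeatedly decides which products to offer, and each sale consumes capacity on one or more flight legs. The dynamic program is large in two ways: its states are capacity vectors, and its actions are sets of products. The linear programming approach to approximate dynamic programming restricts the form of the value function. The standard forms are affine (Adelman 2007, Zhang and Adelman 2009) and separable piecewise linear (Farias and Van Roy 2007, Meissner and Strauss 2012). Both yield revenue bounds and bid prices, but the resulting ALPs have a variable for every state-action pair.

For independent demand, this obstacle has been removed. Tong and Topaloglu (2014) give a polynomial-size version of the affine ALP, and Vossen and Zhang (2015) give one for the separable piecewise linear ALP. Kunnumkal and Talluri (2016) show that the latter bound equals the Lagrangian bound of Topaloglu (2009).

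Customer choice is harder. The reductions of Vossen and Zhang (2015) eliminate the exponential state space but keep all $2^J$ offer sets. Kunnumkal and Talluri (2019b) attain the piecewise linear bound with multipliers indexed by offer sets, a method intended for small consideration sets. Kunnumkal and Talluri (2019a) prove NP-hardness for a single multinomial logit segment and develop compact relaxations that need not equal the ALP. An exact polynomial-size reduction can therefore be expected only under some restriction on substitution.

This paper identifies such a restriction for the Markov chain choice model of Blanchet et al. (2016). Mark a leg-product pair $+1$ if the product uses the leg. Mark it $-1$ if the product does not use the leg but a customer who is refused the product may end up on it. The model is *sign-balanced* if negating some rows and columns of this matrix removes every $-1$. As in Vossen and Zhang (2015), at most one sale occurs per period, and it uses at most one unit of each leg. With $T$ periods, $I$ legs, and capacities $c_i$, our results are the following.

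1. For sign-balanced models, the affine and separable piecewise linear ALPs have exact reductions with $O(TIJ)$ and $O(TJ\sum_i c_i)$ variables and constraints. For any choice model, the same bounds hold with an extra factor $2^{|C|}$, given a set $C$ of products whose offer decisions, once fixed, leave a sign-balanced chain (Propositions 1 and 2). The four settings of Vossen and Zhang (2015) are special cases: independent demand has $C=\emptyset$, and taking all products is always allowed.
2. The piecewise linear reduction stays exact when one subnetwork receives arbitrary nonseparable basis functions. Its size is then multiplied by the number of states of that subnetwork (Proposition 3).
3. Sign balance is necessary and sufficient for our polynomial-size programs to be exact on all instances with a given pattern of itineraries and substitutions (Proposition 4).
4. For formulations that preserve the attainable sales, the exponent $|C|$ is optimal in the worst case up to a logarithmic factor (Proposition 5).

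The main difficulty is that our programs let each leg explain the same sales vector by its own mixture of offer sets, whereas the ALP needs one mixture for the entire network. We show that, under sign balance, a single mixture is best for every leg at once. A comparison argument then constructs capacity distributions that support it. Both steps are primal and use no dual optimal inequalities.

Several ingredients come from earlier work. Sales-based reductions of the *deterministic* linear program are due to Gallego et al. (2015) and, for Markov chain choice, Feldman and Topaloglu (2017). Our Lemma 2 is a signed version of the latter's procedure for recovering nested offer sets. Conditional copies of a polytope are familiar from lift-and-project (Balas et al. 1993), and Zhang et al. (2026) combine sales and inventory-state variables in a relaxation for consecutive stays. Sign balance is due to Harary (1953), and switching signs to obtain tractability is classical in 0–1 optimization (Hansen and Simeone 1986). Selling from the best-stocked states first, as in Lemma 5, follows the threshold rule of Alaei (2014).

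Two further results are close to special cases of ours. Choice among the fare classes of a single itinerary can be converted to independent demand (Fiig et al. 2010), whereas we also allow substitution across itineraries. Laumer and Barz (2023) prove an exact reduction with one nonseparable subnetwork and linear basis functions elsewhere, whereas we allow piecewise linear functions elsewhere.

Section 2 gives the model and defines sign balance. Section 3 treats a single period. Sections 4 and 5 derive the two reductions, Section 6 proves the converses, and Section 7 concludes. One proof is deferred to the appendix.

## 2. Model Formulation and Preliminaries

Leg $i$ has integer capacity $c_i\ge1$. Product $j\in\mathcal J=\{1,\dots,J\}$ has fare $f_j$ and uses $a_{ij}\in\{0,1\}$ units of leg $i$, and we write $\mathbf a^j=(a_{ij})_i$. The feasible state-action pairs form the set
$$\mathcal S=\{(\mathbf x,\mathbf u)\in\mathbb Z_+^I\times\{0,1\}^J:\ \mathbf x\le\mathbf c,\ \ \mathbf a^ju_j\le\mathbf x\ \ \forall j\}.$$
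Product $j$ is *open* if $u_j=1$ and *closed* otherwise.

When $\mathbf u$ is offered in period $t$, product $j$ is sold with probability $P_{t,j}(\mathbf u)$. These probabilities include the arrival probability, sum to at most one, and vanish for closed products. The consumption rate of leg $i$ is $Q_{t,i}(\mathbf u)=\sum_ja_{ij}P_{t,j}(\mathbf u)\in[0,1]$. For a given leg $i$, the index $k$ ranges over $1,\dots,c_i$.

### 2.1. Approximate Dynamic Programming

We work with the dual ALPs, whose variables specify the distribution of a random pair $(\mathbf X_t,\mathbf U_t)\in\mathcal S$ in each period. Both maximize $\sum_{t,j}f_js_{t,j}$, where $s_{t,j}=\mathsf E\,P_{t,j}(\mathbf U_t)$ denotes expected sales. The affine ALP $(\mathbf D)^A$ requires, for all $i$ and $t<T$,
$$\mathsf EX_{1,i}=c_i,\qquad \mathsf EX_{t+1,i}=\mathsf EX_{t,i}-\mathsf EQ_{t,i}(\mathbf U_t).\tag{1}$$
The separable piecewise linear ALP $(\mathbf D)^S$ requires, for all $i$, $k$ and $t<T$,
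$$\Pr(X_{1,i}\ge k)=1,\qquad \Pr(X_{t+1,i}\ge k)=\Pr(X_{t,i}\ge k)-\mathsf E\big[Q_{t,i}(\mathbf U_t)\mathbb 1\{X_{t,i}=k\}\big].\tag{2}$$
These are the programs $(\mathbf D)^{A,C}$ and $(\mathbf D)^{S,C}$ of Vossen and Zhang (2015).

Two programs are *sales-equivalent* if their feasible solutions produce the same set of arrays $(s_{t,j})$. Such programs have equal optimal values for all fares, even after linear side constraints on sales are added. The *size* of a program is its number of variables and constraints.

### 2.2. Markov Chain Choice and Sign Balance

A *chain* $(\lambda,\rho)$ consists of a vector $\lambda\in\mathbb R_+^J$ with sum at most one and a substochastic $J\times J$ matrix $\rho$ with $\rho^n\to0$. A customer first visits product $j$ with probability $\lambda_j$. She buys it if it is open. Otherwise she moves to product $l$ with probability $\rho_{jl}$, or leaves.

Let $\xi_j(\mathbf u)$ be the probability that she buys $j$, and let $\eta_j(\mathbf u)$ be her expected number of visits that find $j$ closed. These vectors are the unique solution of
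$$\xi_j+\eta_j=\lambda_j+\sum_l\rho_{lj}\eta_l,\qquad \xi_j=0\text{ if }u_j=0,\qquad \eta_j=0\text{ if }u_j=1.\tag{3}$$
By uniqueness, closing a product with $\xi_j(\mathbf u)=0$ changes neither vector.

Suppose that $z,\zeta\ge0$ satisfy $z+\zeta=\gamma\lambda+\rho^\top\zeta$ for some real $\gamma$. With $\Gamma=\sum_{n\ge0}(\rho^\top)^n$, we have
$$\zeta+\Gamma z=\gamma\,\Gamma\lambda.\tag{4}$$
Hence $z$ and $\gamma$ determine $\zeta$. Moreover, $z=\zeta=0$ if $\gamma\lambda=0$, and $\gamma\ge0$ if $\lambda\ne0$.

Let $N_i$ be the set of products from which a product using leg $i$ can be reached by zero or more transitions of positive probability. This set contains all predecessors of its members. The *signed incidence matrix* of the chain is
$$M_{ij}=\begin{cases}+1,&a_{ij}=1,\\-1,&a_{ij}=0\text{ and }j\in N_i,\\0,&j\notin N_i.\end{cases}$$

A matrix with entries in $\{0,\pm1\}$ is *sign-balanced* if there are signs $\sigma_i,\tau_j\in\{\pm1\}$ such that every nonzero entry $M_{ij}$ equals $\sigma_i\tau_j$. By the theorem of Harary (1953), this holds exactly when no cycle in the bipartite graph of nonzero entries has product $-1$. A graph search decides the question.

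The matrix $M$ is sign-balanced in each of the following cases.

- *Independent demand.* Here $\rho=0$, so $M\ge0$.
- *Diversion to sub-itineraries.* If every transition leads to a product that uses a subset of the current product's legs, then again $M\ge0$. This covers movement among fare classes, and hotel guests who settle for part of a stay.
- *Two-sided networks.* Suppose that the legs are split into two sides, such as two hubs or two departure banks, and that each itinerary stays on one side. Suppose also that the products are partitioned into segments with no transitions between them. Each segment has any number of fare classes, on at most one itinerary per side. The sides then provide the signs. Any chain is allowed within a segment, including the multinomial logit model (Blanchet et al. 2016).

To cover all other choice models, we enumerate some of the offer decisions.

**Definition 1.** A set $C\subseteq\mathcal J$ is a *core* if, for every period $t$ and every *scenario* $e\in\{0,1\}^C$, there is a chain such that

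(i) $P_{t,j}(\mathbf u)=\xi_j(\mathbf u)$ for all $j$ and all $\mathbf u$ with $\mathbf u_C=e$, and

(ii) its signed incidence matrix is sign-balanced after the columns in $C$ are deleted.

Every choice model has the core $\mathcal J$, with $\lambda_j=P_{t,j}(e)$ and $\rho=0$. For a Markov chain model, any set of products that meets all negative cycles in all periods is a core. Unless stated otherwise, we assume that a core and its chains are given.

## 3. General Framework

In this section we fix a period $t$ and omit it from most of the notation. We describe a small polytope and relate its points to distributions on $\mathcal S$.

Consider the chain of scenario $e$, and write $N_{e,i}$ for its sets $N_i$. For $\gamma\ge0$ and $N=\mathcal J$ or $N=N_{e,i}$, define
$$H_e(\gamma,N)=\Big\{(z,\zeta)\in\mathbb R_+^N\times\mathbb R_+^N:\ z_j+\zeta_j=\gamma\lambda_j+\sum_{l\in N}\rho_{lj}\zeta_l\quad\forall j\in N\Big\}.$$
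Because $N$ contains all predecessors of its members, the restriction of $(\xi(\mathbf u),\eta(\mathbf u))$ to $N$ lies in $H_e(1,N)$.

Let $\mathcal Q_t$ be the polytope defined by the following constraints, imposed for all $e,i,k$:
$$\sum_eh_e=1,\qquad h_e\ge0,\qquad(\bar z_e,\bar\zeta_e)\in H_e(h_e,\mathcal J),\tag{5}$$
$$\bar z_{e,j}=0\ \text{ if }j\in C,\ e_j=0,\qquad\bar\zeta_{e,j}=0\ \text{ if }j\in C,\ e_j=1,\tag{6}$$
$$0\le y_{e,i,k}\le h_e,\qquad(z_{e,i,k},\zeta_{e,i,k})\in H_e(y_{e,i,k},N_{e,i}),\tag{7}$$
$$z_{e,i,k,j}\le\bar z_{e,j},\qquad\zeta_{e,i,k,j}\le\bar\zeta_{e,j}\qquad\forall j\in N_{e,i},\tag{8}$$
$$z_{e,i,1,j}=\bar z_{e,j}\ \text{ if }a_{ij}=1,\qquad y_{e,i,1}=h_e\ \text{ if }e_j=a_{ij}=1\text{ for some }j\in C.\tag{9}$$
We use the linear expressions
$$s_j=\sum_e\bar z_{e,j},\qquad Y_{i,k}=\sum_ey_{e,i,k},\qquad B_{i,k}=\sum_e\sum_{j:a_{ij}=1}z_{e,i,k,j},$$
with $Y_{i,c_i+1}=B_{i,c_i+1}=0$.

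The first lemma does not use sign balance.

**Lemma 1.** *For every random pair $(\mathbf X,\mathbf U)\in\mathcal S$, some point of $\mathcal Q_t$ satisfies*
$$s_j=\mathsf EP_j(\mathbf U),\qquad Y_{i,k}=\Pr(X_i\ge k),\qquad B_{i,k}=\mathsf E[Q_i(\mathbf U)\mathbb 1\{X_i\ge k\}].$$

*Proof.* Let $h_e$ be the probability of $\{\mathbf U_C=e\}$. Let $(\bar z_e,\bar\zeta_e)$ be the integral of $(\xi(\mathbf U),\eta(\mathbf U))$ over this event, computed with the chain of $e$. Define $y_{e,i,k}$ and $(z_{e,i,k},\zeta_{e,i,k})$ in the same way from the event $\{\mathbf U_C=e,\ X_i\ge k\}$, keeping the coordinates in $N_{e,i}$. Constraints (5)–(8) follow from (3) and nonnegativity. Constraint (9) holds because $X_i\ge1$ whenever a product using leg $i$ is open. ∎

For the reverse direction, we first decompose the flows of one scenario into offer sets that change monotonically.

**Lemma 2.** *Fix a scenario $e$ and signs $\tau_j$ for $j\notin C$. Let $h>0$, and let $(\bar z,\bar\zeta)\in H_e(h,\mathcal J)$ satisfy (6). There is a step function $\mathbf U:[0,h)\to\{0,1\}^J$ such that $\mathbf U_C=e$, the function $\tau_jU_j$ is nonincreasing for every $j\notin C$, and*
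$$\int_0^h\big(\xi(\mathbf U(\omega)),\eta(\mathbf U(\omega))\big)\,d\omega=(\bar z,\bar\zeta).$$

*Proof.* If $\lambda=0$, all flows vanish and a constant function works. Otherwise, we maintain a residual $(z',\zeta')\in H_e(\gamma,\mathcal J)$ with $\gamma>0$, starting from $(\bar z,\bar\zeta)$ and $\gamma=h$. Define $\mathbf u$ as follows:

- set $\mathbf u_C=e$;
- if $\tau_j=+1$, open $j$ exactly when $z'_j>0$;
- if $\tau_j=-1$, close $j$ exactly when $\zeta'_j>0$.

Call $j$ *active* if $z'_j+\zeta'_j>0$. An active open product has $z'_j>0$, and an active closed product has $\zeta'_j>0$. For $j\in C$, this follows from (6).

The balance equations show that every product with $\lambda_j>0$ is active, as is every successor of an active closed product. A customer facing $\mathbf u$ therefore visits only active products. Hence the support of the nonzero vector $(\xi(\mathbf u),\eta(\mathbf u))$ lies in the support of the residual.

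Subtract the largest multiple $\delta>0$ of this vector that keeps the residual nonnegative, and assign $\mathbf u$ to the next interval of length $\delta$. By (4), $\delta\le\gamma$, and the new residual is zero if $\delta=\gamma$. If $\delta<\gamma$, repeat with $\gamma-\delta$. Every step shrinks the support of the residual, which gives both termination and the monotonicity of $\tau_jU_j$. ∎

The next lemma is the central step. With the right signs, this one decomposition concentrates the consumption of every leg as much as (7) and (8) permit.

**Lemma 3.** *Let $\sigma,\tau$ be the signs from Definition 1(ii) for scenario $e$, and let $\mathbf U$ be given by Lemma 2. Fix a leg $i$ and $y\in[0,h]$. Put $E=[0,y)$ if $\sigma_i=+1$, and $E=[h-y,h)$ otherwise. Then every $(z,\zeta)\in H_e(y,N_{e,i})$ with $z\le\bar z$ and $\zeta\le\bar\zeta$ on $N_{e,i}$ satisfies*
$$\sum_{j:a_{ij}=1}z_j\le\int_EQ_i(\mathbf U(\omega))\,d\omega.$$

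*Proof.* Write $N=N_{e,i}$. Let $(z^*,\zeta^*)$ be the integral of $(\xi(\mathbf U),\eta(\mathbf U))$ over $E$, restricted to $N$. Put $d=z-z^*$ and $w=\zeta-\zeta^*$. We must show that $\sum_{j\in N}a_{ij}d_j\le0$. Both pairs belong to $H_e(y,N)$, so
$$d_j+w_j=\sum_{l\in N}\rho_{lj}w_l\qquad\forall j\in N.\tag{10}$$

We claim that every $j\in N$ satisfies
$$M_{ij}w_j\ge0\quad\text{or}\quad M_{ij}d_j\le0.\tag{11}$$
For $j\in C$, constraint (6) gives $w_j=0$ or $d_j=0$. For $j\notin C$, the function $M_{ij}U_j=\sigma_i\tau_jU_j$ is at least as large at every point of $E$ as at every point outside $E$. There are two cases.

- If $M_{ij}=+1$, then $j$ is open throughout $E$ or closed throughout its complement. Thus $\zeta_j^*=0$ or $z_j^*=\bar z_j$, which gives $w_j\ge0$ or $d_j\le0$.
- If $M_{ij}=-1$, then $j$ is closed throughout $E$ or open throughout its complement. Thus $z_j^*=0$ or $\zeta_j^*=\bar\zeta_j$, which gives $d_j\ge0$ or $w_j\le0$.

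This proves (11).

Now let $Z=\{j\in N:M_{ij}w_j\ge0\}$. Let $g_j$ be the probability that a customer starting at $j$ buys a product using leg $i$ when exactly the products in $Z$ are open. Then $0\le g\le1$ and $g=0$ outside $N$. Also $g_j=a_{ij}$ on $Z$, and $g_j=(\rho g)_j$ outside $Z$.

Put $\kappa_j=a_{ij}-(\rho g)_j$. Since $0\le(\rho g)_j\le1$, we have $M_{ij}\kappa_j\ge0$ on $N$. Multiplying (10) by $g_j$ and summing gives
$$\sum_{j\in N}g_jd_j=\sum_{j\in N}\big((\rho g)_j-g_j\big)w_j=-\sum_{j\in Z}\kappa_jw_j.$$
The difference $a_{ij}-g_j$ is zero on $Z$ and equals $\kappa_j$ on $N\setminus Z$. Therefore
$$\sum_{j\in N}a_{ij}d_j=\sum_{j\in N\setminus Z}\kappa_jd_j-\sum_{j\in Z}\kappa_jw_j.$$
The first sum on the right is nonpositive by (11). The second is nonnegative by the definition of $Z$. ∎

We now combine the scenarios. Regard $[0,1)$ as a probability space with Lebesgue measure. For a step function $\mathbf U$ on this space, let $G_i$ be the event that some product using leg $i$ is open, and let
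$$\Phi_i(y)=\max\big\{\mathsf E[Q_i(\mathbf U)\mathbb 1_E]:\ \Pr(E)=y\big\},\qquad0\le y\le1.$$

**Lemma 4.** *For every point of $\mathcal Q_t$, there is a step function $\mathbf U:[0,1)\to\{0,1\}^J$ such that, for all $i,j,k$,*
$$\mathsf EP_j(\mathbf U)=s_j,\qquad\mathsf EQ_i(\mathbf U)=B_{i,1},\qquad B_{i,k}\le\Phi_i(Y_{i,k}),\qquad\Pr(G_i)\le Y_{i,1}.\tag{12}$$

*Proof.* By (4), (7) and (8), all variables of a scenario with $h_e=0$ vanish. Divide $[0,1)$ into intervals of lengths $h_e>0$. On each, place the function from Lemma 2, using the signs of that scenario. Wherever a product outside $C$ is open but has purchase probability zero, close it. This changes no flows, so the inequality of Lemma 3 still holds.

The two equalities in (12) follow from Lemma 2 and (9). For given $i$ and $k$, the intervals of Lemma 3 with $y=y_{e,i,k}$ have total length $Y_{i,k}$. Summing over scenarios gives $B_{i,k}\le\Phi_i(Y_{i,k})$.

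It remains to show that the part of $G_i$ in scenario $e$ has measure at most $y_{e,i,1}$. If an open core product uses leg $i$, this holds because $y_{e,i,1}=h_e$. Otherwise, $G_i$ coincides with $\{Q_i(\mathbf U)>0\}$ within the scenario. By (9) and Lemma 3, an interval of length $y_{e,i,1}$ carries the scenario's entire integral of $Q_i(\mathbf U)$. Hence $Q_i(\mathbf U)=0$ almost everywhere on the rest of the scenario. ∎

## 4. Affine Approximations

Let $\mathcal Q_t^1$ be defined like $\mathcal Q_t$, but with $k=1$ only. The proofs of Lemmas 1 and 4 treat each $k$ separately, so both lemmas apply to it with $k=1$. Restoring the time index, consider
$$\begin{aligned}(\textbf{D-R})^A\qquad\max\ &\sum_{t,j}f_js_{t,j}\\ \text{s.t. }\ &Y_{t,i,1}\le r_{t,i}&&\forall t,i,\\ &r_{1,i}=c_i,\quad r_{t+1,i}=r_{t,i}-B_{t,i,1}&&\forall i,\ t<T,\\ &\text{the period-}t\text{ variables lie in }\mathcal Q_t^1&&\forall t.\end{aligned}$$

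Given a solution of $(\mathbf D)^A$, apply Lemma 1 and set $r_{t,i}=\mathsf EX_{t,i}$. The result is feasible by (1) and the inequality $\Pr(X_{t,i}\ge1)\le\mathsf EX_{t,i}$. It has the same sales.

Conversely, given a solution of $(\textbf{D-R})^A$, take $\mathbf U_t$ from Lemma 4. Then $\Pr(G_{t,i})\le r_{t,i}\le c_i$. If $r_{t,i}\ge1$, let $X_{t,i}$ take values in $\{\lfloor r_{t,i}\rfloor,\lceil r_{t,i}\rceil\}$ with mean $r_{t,i}$. If $r_{t,i}<1$, let $X_{t,i}$ be the indicator of an event of probability $r_{t,i}$ that contains $G_{t,i}$. In both cases $X_{t,i}\ge1$ on $G_{t,i}$, so $(\mathbf X_t,\mathbf U_t)\in\mathcal S$. By (12), constraint (1) holds and the sales are unchanged. We have proved the following.

**Proposition 1.** *For any choice model with core $C$, the programs $(\mathbf D)^A$ and $(\textbf{D-R})^A$ are sales-equivalent. The latter has size $O(2^{|C|}TIJ)$.*

## 5. Separable Piecewise Linear Approximations

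### 5.1. The Reduced Program

Our main reduction links the polytopes $\mathcal Q_t$ by the flow constraints
$$Y_{1,i,k}=1,\qquad Y_{t+1,i,k}=Y_{t,i,k}-B_{t,i,k}+B_{t,i,k+1}\qquad\forall i,k,\ t<T.\tag{13}$$
The program is
$$(\textbf{D-R})^S\qquad\max\Big\{\sum_{t,j}f_js_{t,j}:\ (13),\ \text{ and the period-}t\text{ variables lie in }\mathcal Q_t\ \ \forall t\Big\}.$$

The numbers $Y_{t,i,k}$ need not be the tail probabilities of an ALP solution, because (12) relates $B$ to $\Phi$ only by an inequality. We therefore construct new capacity distributions and show that they have enough stock to support the same sales.

**Lemma 5.** *Take a feasible solution of $(\textbf{D-R})^S$ and step functions $\mathbf U_t$ satisfying (12). For each leg $i$, there are random variables $X_{t,i}:[0,1)\to\{0,\dots,c_i\}$ that satisfy (2) and have $X_{t,i}\ge1$ on $G_{t,i}$.*

*Proof.* We omit the index $i$. Reorder the intervals of $\mathbf U_t$ by decreasing $Q_t(\mathbf U_t)$, placing those in $G_t$ first among ties. Let $R_t(\omega)$ be the new position of $\omega$. Then $R_t$ is uniform. Since $Q_t(\mathbf U_t)=0$ outside $G_t$, we have
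$$G_t=\{R_t<\Pr(G_t)\},\qquad\Phi_t(y)=\mathsf E[Q_t(\mathbf U_t)\mathbb 1\{R_t<y\}].$$
Thus $\Phi_t$ is nondecreasing and 1-Lipschitz, with $\Phi_t(0)=0$ and $\Phi_t(y)=B_{t,1}$ for $y\ge\Pr(G_t)$. Extend it continuously by constants outside $[0,1]$. The function
$$\Psi_t(w,w')=w+\Phi_t(w'-w)$$
is then nondecreasing in both arguments.

Set $\tilde Y_{t,c+1}=0$, and for $k\le c$ define
$$\tilde Y_{1,k}=1,\qquad\tilde Y_{t+1,k}=\tilde Y_{t,k}-\Phi_t(\tilde Y_{t,k})+\Phi_t(\tilde Y_{t,k+1}).$$
If $\tilde Y_{t,k}\ge\tilde Y_{t,k+1}$, then $\tilde Y_{t+1,k}$ lies between these two numbers. By induction, $1\ge\tilde Y_{t,1}\ge\dots\ge\tilde Y_{t,c}\ge0$ for all $t$.

Let $X_t$ be the number of indices $k\le c$ with $R_t<\tilde Y_{t,k}$. Then $\{X_t\ge k\}=\{R_t<\tilde Y_{t,k}\}$, so the recursion for $\tilde Y$ is exactly (2). It remains to prove that $\tilde Y_{t,1}\ge\Pr(G_t)$.

For $1\le k\le c+1$, put $W_{t,k}=\sum_{m\le k}Y_{t,m}$ and $\tilde W_{t,k}=\sum_{m\le k}\tilde Y_{t,m}$. We show by induction on $t$ that $\tilde W_{t,k}\ge W_{t,k}$ for all $k$. Equality holds at $t=1$.

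If the claim holds at $t$, then $\tilde Y_{t,1}\ge Y_{t,1}\ge\Pr(G_t)$, and so $\Phi_t(\tilde Y_{t,1})=B_{t,1}$. Summing the two recursions gives, for $k\le c$,
$$\begin{aligned}\tilde W_{t+1,k}&=\Psi_t(\tilde W_{t,k},\tilde W_{t,k+1})-B_{t,1}\\&\ge\Psi_t(W_{t,k},W_{t,k+1})-B_{t,1}\\&\ge W_{t,k}+B_{t,k+1}-B_{t,1}=W_{t+1,k}.\end{aligned}$$
The second inequality uses (12). The case $k=c+1$ coincides with $k=c$. This completes the induction, and the case $k=1$ gives $\tilde Y_{t,1}\ge\Pr(G_t)$ for every $t$. ∎

By Lemma 1, each solution of $(\mathbf D)^S$ gives a solution of $(\textbf{D-R})^S$ with the same sales, since (2) becomes (13).

Conversely, start from a solution of $(\textbf{D-R})^S$. Apply Lemma 4 in each period and Lemma 5 to each leg. The resulting variables $\mathbf U_t,X_{t,1},\dots,X_{t,I}$ are defined on the same probability space, and $X_{t,i}\ge1$ whenever a product using leg $i$ is open. They form a solution of $(\mathbf D)^S$ with the same sales. This establishes our main result.

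**Proposition 2.** *For any choice model with core $C$, the programs $(\mathbf D)^S$ and $(\textbf{D-R})^S$ are sales-equivalent. The latter has size*
$$O\Big(\sum_{t,e}\Big[J+\sum_ic_i(1+|N_{t,e,i}|)\Big]\Big)=O\Big(2^{|C|}\,TJ\sum_ic_i\Big).$$
*In particular, the size is $O(TJ\sum_ic_i)$ if demand in every period follows a chain with a sign-balanced incidence matrix.*

Under independent demand, $N_i$ is the set of products using leg $i$, and we recover the order of size obtained by Vossen and Zhang (2015). For $C=\mathcal J$ with $\rho=0$, all flow variables are fixed multiples of $h$ and $y$. Substituting them out leaves size $O(2^JT\sum_ic_i)$, as in their choice reduction.

### 5.2. A Nonseparable Subnetwork

Let $K$ be a set of legs. Keep the separable piecewise linear approximation outside $K$, and use any linearly independent basis functions $\phi(\mathbf x_K)$ on $K$. The ALP imposes (2) for $i\notin K$. For each $\phi$, it also imposes $\mathsf E\phi(\mathbf X_{1,K})=\phi(\mathbf c_K)$ and
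$$\mathsf E\phi(\mathbf X_{t+1,K})=\mathsf E\Big[\phi(\mathbf X_{t,K})-\sum_{j:\,\mathbf a_K^j\le\mathbf X_{t,K}}P_{t,j}(\mathbf U_t)\big(\phi(\mathbf X_{t,K})-\phi(\mathbf X_{t,K}-\mathbf a_K^j)\big)\Big].\tag{14}$$

Here Definition 1(ii) is needed only after the rows in $K$ are also deleted. We modify $(\textbf{D-R})^S$ in three ways.

1. A scenario is now a pair $(e,\mathbf v)$, where $\mathbf v$ is a state of $K$ with $\mathbf a_K^je_j\le\mathbf v$ for all $j\in C$. It uses the chain of $e$, and we require $\bar z_{t,e,\mathbf v,j}=0$ whenever $\mathbf a_K^j\not\le\mathbf v$.
2. Constraints (7)–(9) and (13) are imposed only for $i\notin K$.
3. The constraints for each $\phi$ are added as linear equations, through the substitutions
$$h_{t,e,\mathbf v}=\Pr(\mathbf U_{t,C}=e,\ \mathbf X_{t,K}=\mathbf v),\qquad\bar z_{t,e,\mathbf v,j}=\mathsf E\big[P_{t,j}(\mathbf U_t)\mathbb 1\{\mathbf U_{t,C}=e,\ \mathbf X_{t,K}=\mathbf v\}\big].\tag{15}$$

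**Proposition 3.** *Suppose that $C$ satisfies Definition 1 with the rows in $K$ deleted. Then the modified program is sales-equivalent to this ALP. Its size is $O\big(2^{|C|}\,TJ\,(\sum_ic_i)\prod_{i\in K}(c_i+1)\big)$.*

*Proof.* The proof of Lemma 1, applied to the events in (15), maps an ALP solution to a solution of the modified program with the same sales.

For the converse, apply the construction of Lemma 4 to the new scenarios. Lemma 3 uses only row $i$ of $M$, so (12) holds for every $i\notin K$. Set $\mathbf X_{t,K}=\mathbf v$ on the interval of scenario $(e,\mathbf v)$. A product outside $C$ that is infeasible for $\mathbf v$ has zero sales on this interval, so the construction closes it. By Lemma 2, the identities (15) hold, and hence so do the constraints for each $\phi$. Lemma 5 supplies the capacities outside $K$. ∎

### 5.3. Interpretation of the Reduced Programs

Take $C=\emptyset$. In Lemma 1, $\bar z_j$ and $\bar\zeta_j$ are the expected sales and refusals of product $j$. The variables $z_{i,k,j}$ and $\zeta_{i,k,j}$ are the parts of these quantities that occur while leg $i$ has at least $k$ seats. Each leg therefore tracks only the customers who could eventually use it.

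Sign balance lets one random number $\omega$ coordinate these separate accounts. By Lemma 3, legs of sign $+1$ concentrate their sales at small $\omega$, and legs of sign $-1$ at large $\omega$. Lemma 5 assigns high capacities to high consumption rates. Complementary legs are thus well stocked together, while substitute legs are well stocked at opposite ends of the interval.

### 5.4. Lagrangian Relaxation

The reduced program also delivers the ALP's bid prices. Relax (2) and (13) with multipliers $V_{t,i,k}$, where $V_{T+1,i,k}=0$. In the notation of Lemma 1, both Lagrangians equal
$$\sum_{i,k}V_{1,i,k}+\sum_t\Big[\sum_jf_js_{t,j}-\sum_{i,k}(V_{t,i,k}-V_{t+1,i,k})Y_{t,i,k}-\sum_{i,k}V_{t+1,i,k}(B_{t,i,k}-B_{t,i,k+1})\Big].$$
Let $L(V)$ be its maximum over distributions on $\mathcal S$, and let $L^R(V)$ be its maximum over the polytopes $\mathcal Q_t$. Lemma 1 gives $L\le L^R$.

Let $Z^*$ be the common optimal value from Proposition 2, and let $V^*$ be optimal multipliers for (13). Then
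$$Z^*\le L(V^*)\le L^R(V^*)=Z^*.$$
The number $L(V)$ is the best primal ALP objective for the approximation $\theta_t+\sum_{i,k}V_{t,i,k}\mathbb 1\{x_i\ge k\}$ when only the offsets $\theta_t$ are optimized. Hence $V^*$ is an optimal set of coefficients for the original ALP.

## 6. Limits of the Reductions

Both converses use *test instances*, which have unit capacities and $T=I+1$ periods. In period $i\le I$, a customer arrives with certainty and requests a local product that uses only leg $i$. She does not substitute, and that product has no demand in any other period. All other products have demand only in period $T$.

On a test instance the two ALPs coincide. In any of their solutions, the expected sales of the local product on leg $i$ equal $\Pr(X_{T,i}=0)$.

### 6.1. Necessity of Sign Balance

A *pattern* consists of a family $\mathcal A$ of nonempty sets of legs, called itineraries, and a reflexive and transitive relation $\rightsquigarrow$ on $\mathcal A$. We require $\mathcal A$ to contain all singletons.

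A Markov chain instance *conforms* to the pattern if the legs of each product form an itinerary, and a transition from a product on $A$ to a product on $A'$ occurs only when $A\rightsquigarrow A'$. Several products may share an itinerary.

The matrix of the pattern has entry $+1$ at $(i,A)$ if $i\in A$. It has entry $-1$ if $i\in A'\setminus A$ for some $A'$ with $A\rightsquigarrow A'$. All other entries are zero.

The reduced programs with $C=\emptyset$ can be written for any Markov chain instance, even when $\emptyset$ is not a core. By Lemma 1 they are always relaxations of the ALPs.

**Proposition 4.** *If the matrix of a pattern is sign-balanced, both reduced programs with $C=\emptyset$ are sales-equivalent to their ALPs on every conforming instance. Otherwise, there is a conforming instance with unit capacities and nonnegative fares on which both have strictly larger optimal values than their ALPs.*

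The proof is in the appendix.

### 6.2. A Lower Bound on Size

Proposition 4 concerns our particular programs. We now consider arbitrary linear programs whose feasible regions project onto a prescribed set of sales.

The *extension complexity* of a polytope is the least number of inequalities in a linear program whose feasible region projects linearly onto it. Taking a face or a projection cannot increase this number. Göös et al. (2018, Theorem 1 and the remark following it) construct a family of bounded-degree graphs on $n$ vertices whose independent set polytopes have extension complexity $2^{\Omega(n/\log n)}$.

**Proposition 5.** *For infinitely many $J$, there is a Markov chain test instance with $J$ one-leg products, in which each customer considers at most two products, with the following property. Every polytope that contains the expected sales of all policies, and is contained in the sales set of the ALP, has extension complexity $2^{\Omega(J/\log J)}$.*

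*Proof.* Take a graph from the family above, with $n$ vertices and $m=O(n)$ edges, and let its vertices be the legs. For each edge $\{i,i'\}$, create one product on $i$ and one on $i'$. In period $T$, the first has arrival probability $1/m$ and leads to the second with probability one. The second has no arrivals or outgoing transitions. Thus $J=n+2m=\Theta(n)$.

Let $\mathcal P$ be a polytope as in the statement. Total sales in period $T$ are at most one. Let $F$ be the face of $\mathcal P$ on which they equal one.

In an ALP solution with sales in $F$, every edge has an available endpoint almost surely. The exhausted legs therefore form an independent set, and the vector of local sales lies in the independent set polytope.

Conversely, fix an independent set. Consider the policy that sells exactly the local products on these legs and then opens every feasible product in period $T$. Its sales lie in $F$. Hence $F$ projects onto the independent set polytope, and the bound follows. ∎

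The sales set of the ALP is itself such a polytope. Since every core has at most $J$ products, no sales-equivalent reduction can have size $2^{o(|C|/\log|C|)}$ times a polynomial in $T$, $J$ and $\sum_ic_i$ on all instances. This conclusion needs no complexity assumption. It does not cover formulations whose constraints depend on the fares.

## 7. Summary and Future Directions

For sign-balanced Markov chain choice, both ALPs can be reduced exactly in the action space as well as in the state space. For other models, only the offer decisions on a core need to be enumerated. Sign balance characterizes the patterns on which our polynomial-size programs are always exact, and sales-equivalent formulations must be nearly exponential in the worst case.

Some natural models are not sign-balanced. One example is a logit segment that considers three disjoint itineraries. For such models it would be useful to find small cores efficiently, or to bound the error from enumerating only part of a core. We have not tested the reduced programs numerically, and their practical performance remains to be studied.

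## Appendix

### Proof of Proposition 4

Suppose that the matrix of the pattern is sign-balanced. By transitivity, each nonzero entry in the matrix of a conforming chain equals the corresponding entry of the pattern. Giving each product the sign of its itinerary shows that $\emptyset$ is a core, so Propositions 1 and 2 apply.

Now suppose that the matrix is not sign-balanced. In a test instance each product can be sold in only one period, so we regard sales as vectors in $\mathbb R^J$. Let $\mathcal P$ be the sales set of the ALP.

We construct a vector $s^*$ that both reduced programs attain but that no point of $\mathcal P$ dominates coordinatewise. Some vector $f$ then strictly separates $s^*$ from the polyhedron $\mathcal P-\mathbb R_+^J$. This $f$ must be nonnegative, and it provides the required fares.

We specify $s^*$ by local sales $1-\pi_i$ and a target for the sales in period $T$. Both reduced programs attain $s^*$ under the following condition.

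> $(\ast)$ For each leg $i$, the target is the expected sales vector of some random offer vector $\mathbf U^i$ with $\Pr(Q_{T,i}(\mathbf U^i)>0)\le\pi_i$.

To see this, consider first a period $t\le I$. Give its local product sales $1-\pi_t$ and refusals $\pi_t$. Let the flows of leg $t$ equal the aggregate flows, and let those of the other legs be zero. Define $Y$ by (13), so that $Y_{T,i,1}=\pi_i$.

In period $T$, put $(\bar z,\bar\zeta)=\mathsf E(\xi(\mathbf U^i),\eta(\mathbf U^i))$, which does not depend on $i$ by (4). Obtain the flows of leg $i$ by integrating over an event of probability $\pi_i$ that contains $\{Q_{T,i}(\mathbf U^i)>0\}$. Then (5)–(9) and (13) hold. The affine constraints hold with $r_{t,i}=Y_{t,i,1}$.

**Case 1: there are itineraries $A\rightsquigarrow A'$ and legs $i\in A\cap A'$ and $i'\in A'\setminus A$.**

Create a product $j$ on $A$ and a product $l$ on $A'$. Set $\lambda_j=\lambda_l=1/2$ and $\rho_{jl}=1$, with no other transitions. The offer sets $\{j\}$, $\{l\}$ and $\{j,l\}$ give sales $(\tfrac12,0)$, $(0,1)$ and $(\tfrac12,\tfrac12)$.

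Take $\pi_i=3/4$, $\pi_{i'}=1/2$, and $\pi=1$ on all other legs. Let the target be $(\tfrac14,\tfrac12)$. For leg $i'$, condition $(\ast)$ is met by mixing $\{j\}$ and $\{l\}$ equally. For every other leg, it is met by mixing $\{j,l\}$, $\{l\}$ and $\emptyset$ with weights $\tfrac12,\tfrac14,\tfrac14$.

Suppose that an ALP solution has sales at least $s^*$, and write $E_m=\{X_{T,m}=1\}$ for each leg $m$. Then $\Pr(E_i)\le3/4$ and $\Pr(E_{i'})\le1/2$. Product $l$ can be sold only on $E_i\cap E_{i'}$. For its sales to reach $1/2$, this event must have probability $1/2$, and $j$ must be closed almost surely on it. Product $j$ is therefore open with probability at most $1/4$. Its sales are at most $1/8$, a contradiction.

**Case 2: there are no such itineraries.**

By Harary's theorem, there is a cycle $i_1,A_1,i_2,A_2,\dots,i_n,A_n,i_1$ whose entries have product $-1$. For each $r$, create a product $j_r$ on $A_r$ with arrival probability $1/n$.

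For each negative entry $(i,A_r)$ on the cycle, choose $A'$ with $A_r\rightsquigarrow A'$ and $i\in A'\setminus A_r$. Since Case 1 does not apply, $A'\cap A_r=\emptyset$. Create a new *backup* product $l$ on $A'$, with no arrivals or outgoing transitions, and set $\rho_{j_rl}=1/2$. Each $j_r$ has at most two backups, so this defines a chain.

Take $\pi_i=1/2$ for all legs. Let the target be $1/(2n)$ for each $j_r$ and $1/(4n)$ for each backup.

To verify $(\ast)$ for leg $i$, mix two offer sets equally, both containing all backups. The first also contains the products $j_r$ with $i\in A_r$, and the second contains the remaining $j_r$. The mixture attains the target. Under the second set, no open $j_r$ uses leg $i$. A backup of $j_r$ is reached only if $i\in A_r$, and then that backup does not use leg $i$ either. Thus the second set consumes nothing on leg $i$, and $(\ast)$ holds.

Suppose that an ALP solution has sales at least $s^*$. Let $E_i=\{X_{T,i}=1\}$, and let $O_r$ be the event that $j_r$ is open in period $T$. Then $\Pr(E_i)\le1/2\le\Pr(O_r)$. Consider an entry $(i,A_r)$ on the cycle.

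- If it is $+1$, then $O_r\subseteq E_i$, so $E_i=O_r$ almost surely.
- If it is $-1$, its backup has sales at most $\Pr(E_i\setminus O_r)/(2n)$. Hence $\Pr(E_i\setminus O_r)\ge1/2$, and $E_i$ is almost surely the complement of $O_r$.

The cycle has an odd number of negative entries. Following it once shows that $E_{i_1}$ equals its own complement almost surely, which is impossible. ∎
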